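# On the rate of convergence of the method of successive averages in traffic networks with monotone costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of successive averages (MSA) moves the route flow vector a predetermined step towards an all-or-nothing assignment at each iteration. In the steady state model with monotone, possibly asymmetric, route costs, MSA is shown to converge to the set of equilibria whenever the costs are continuous and the step lengths tend to zero with divergent sum. For Lipschitz continuous monotone costs and the usual step lengths, the equilibrium gap after $n$ iterations is shown to be $O(n^{-1/(\lfloor d/2\rfloor+1)})$ up to a power of $\log n$, where $d$ is the number of routes less the number of origin-destination pairs. This holds however ties between routes are broken, and a known example shows that for every $d$ no larger exponent has that property. A corresponding bound holds for arbitrary step lengths. For pairwise route swapping, Lipschitz continuous monotone costs are shown to suffice for the gap to tend to zero. This covers the dynamic vertical queueing model with constant capacities and at most one bottleneck per route.

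## 1 Introduction

A traffic network is at user equilibrium when all flow between each origin-destination (OD) pair is on least costly routes. In a steady state model with separable costs, an equilibrium can be found by minimising a convex function. For smooth objective functions, Powell and Sheffi (1982) established the convergence of the method of successive averages (MSA). When links interact asymmetrically that convex function is no longer available, and the usual assumption is that route cost is a monotone function of route flow.

For continuously differentiable monotone costs, Mounce and Carey (2015) proved convergence when the step lengths tend to zero with divergent sum and flow moves along the pairwise swap vector of Smith (1984). They also proved that a small fixed step leads close to equilibrium. Their theorems give no rate and require a continuous descent direction. They therefore exclude the all-or-nothing direction, which is the one commonly used and which performed best on their larger test networks.

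With the all-or-nothing direction, MSA is the generalised fictitious play of Hammond (1984), who conjectured that it converges for strongly monotone maps on polytopes. Hadikhanloo et al. (2021) proved convergence in monotone population games, and Hough (2026) proved it for continuously differentiable monotone maps on compact convex sets. Both proofs differentiate the equilibrium gap along a continuous trajectory. Hough obtained rates on strongly convex sets and left the rate on polytopes open. Harks (2026) obtained the rate $O(1/n)$ on polytopes when the Jacobian at the solution satisfies a coercivity condition.

Under monotonicity alone, convergence can be much slower, because fictitious play in zero-sum matrix games is a special case. For such games Robinson (1951) proved convergence and Shapiro (1958) proved the rate $O(n^{-1/d})$, where $d$ is the dimension of the feasible set. Slow examples were given by Daskalakis and Pan (2014) and Abernethy et al. (2026).

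This paper determines the worst-case exponent for Lipschitz continuous monotone costs. Sections 2 and 3 describe the model and the iterations. Section 4 shows that MSA converges for every continuous monotone cost vector (Theorem 1). Section 5 contains the main result (Theorem 2): for Lipschitz continuous monotone costs and the usual step lengths, the gap is $O(n^{-1/(\lfloor d/2\rfloor+1)})$ up to logarithmic factors, however ties are broken. The example of Daskalakis and Pan shows that this exponent is optimal for every $d$ (Theorem 4). Section 6 returns to pairwise swapping. It weakens the differentiability assumption of Mounce and Carey to Lipschitz continuity, supplies a rate, and treats the dynamic queueing model with at most one bottleneck per route.

## 2 The steady state traffic assignment model

There are $N$ routes and $\kappa$ OD pairs. OD pair $k$ has demand $\rho_k>0$ and route set $R_k$. The feasible set is

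$$D=\Big\{\mathbf X\in\mathbb R^N_+:\ \sum_{r\in R_k}X_r=\rho_k\ \text{ for all }k\Big\},$$

and its dimension is $d=N-\kappa$, which is assumed to be positive. With $\mathbf A$ the link-route incidence matrix and $\mathbf c$ the link cost vector, the route cost vector is

$$\mathbf C(\mathbf X)=\mathbf A^T\mathbf c(\mathbf A\mathbf X).\tag{1}$$

Each link cost may depend on all of the link flows. The proofs allow $\mathbf A$ to be any real matrix, so taking the identity matrix covers arbitrary route costs. Let $d_0$ be the dimension of the set $\mathbf AD$ of feasible link flows. It exceeds neither $d$ nor the number of links.

**Definition 1.** *The route cost vector is monotone if $(\mathbf C(\mathbf X)-\mathbf C(\mathbf X'))\cdot(\mathbf X-\mathbf X')\ge0$ for all $\mathbf X,\mathbf X'\in D$.*

The excess cost of a route $r\in R_k$ and the equilibrium gap are

$$E_r(\mathbf X)=C_r(\mathbf X)-\min_{s\in R_k}C_s(\mathbf X),\qquad G(\mathbf X)=\mathbf E(\mathbf X)\cdot\mathbf X .$$

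The gap is non-negative and vanishes exactly at the equilibria. Since demands are fixed, $\mathbf E$ may replace $\mathbf C$ in Definition 1.

Costs are assumed to be continuous. As $D$ is compact and convex, the functions $E_r$ then have a common upper bound $E_{\max}$ and a common concave modulus of continuity $\omega_0$. If $\mathbf C$ has Lipschitz constant $L$, one may take $\omega_0(h)=2Lh$. Put

$$\omega(h)=E_{\max}h+\omega_0(h\operatorname{diam}D),$$

and write $x_+=\max\{x,0\}$.

## 3 Discrete route swap processes

MSA starts from any $\mathbf X_0\in D$ and uses step lengths $\alpha_n\in(0,1]$ to generate

$$\mathbf X_{n+1}=(1-\alpha_n)\mathbf X_n+\alpha_n\mathbf Y_n,\qquad \mathbf Y_n\in D,\quad \mathbf E(\mathbf X_n)\cdot\mathbf Y_n=0.\tag{2}$$

Thus $\mathbf Y_n$ is any assignment to least costly routes, and demand may be divided arbitrarily among tied routes. The usual step lengths are $\alpha_n=1/(n+1)$. They satisfy

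$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty.\tag{3}$$

The pairwise swap process, considered in section 6, is

$$\mathbf X_{n+1}=\mathbf X_n+\alpha_n\phi(\mathbf X_n),\qquad \phi(\mathbf X)=\sum_k\sum_{r,s\in R_k}X_r\big(C_r(\mathbf X)-C_s(\mathbf X)\big)_+(\mathbf e_s-\mathbf e_r),\tag{4}$$

where $\mathbf e_r$ is the $r$th unit vector.

Consider (2) and fix $n\ge1$. For $0\le i\le n$ let $t_i=\prod_{j=i}^{n-1}(1-\alpha_j)$, so that $t_n=1$ and

$$t_{i+1}\mathbf X_{i+1}=t_i\mathbf X_i+(t_{i+1}-t_i)\mathbf Y_i\qquad(i<n).$$

Hence $\mathbf X_n$ is an average of $\mathbf X_0,\mathbf Y_0,\dots,\mathbf Y_{n-1}$. The largest weight in this average is

$$\delta_n=\max\{t_0,\ t_1-t_0,\ \dots,\ t_n-t_{n-1}\}.$$

The usual step lengths give $\delta_n=1/n$, and a fixed step length $\alpha$ gives $\delta_n=\max\{\alpha,(1-\alpha)^n\}$. Condition (3) implies $\delta_n\to0$, because $t_{i+1}-t_i\le\alpha_i$ and each fixed $t_i$ tends to zero as $n\to\infty$. The proofs write $\delta$ for $\delta_n$.

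It is convenient to treat accumulated weight as a time variable. Let $\mathbf Y(t)=\mathbf X_0$ on $[0,t_0)$ and $\mathbf Y(t)=\mathbf Y_i$ on $[t_i,t_{i+1})$. For $0\le a<t\le1$, let $\bar{\mathbf Y}(a,t)$ be the mean of $\mathbf Y$ over $[a,t]$. Define

$$\mathbf X(t)=\bar{\mathbf Y}(0,t),\qquad\mathbf P(t)=t\,\mathbf E(\mathbf X(t)),\qquad\gamma(t)=t\,G(\mathbf X(t)),$$

with $\mathbf P(0)=\mathbf 0$ and $\gamma(0)=0$. Then $\mathbf X(t_i)=\mathbf X_i$ whenever $t_i>0$. The function $\gamma$ is continuous, and $\gamma(1)=G(\mathbf X_n)$.

**Lemma 1.** *Suppose that $\mathbf C$ is continuous and monotone, and let $0\le a<t\le1$. Then:*

*(i) $|P_r(t)-P_r(a)|\le\omega(t-a)$ for every route $r$;*

*(ii) if $Y_r(t)>0$, then $P_r$ vanishes at some point of $[t-\delta,t]$;*

*(iii) $\gamma(t)-\gamma(a)\le(\mathbf P(t)-\mathbf P(a))\cdot\bar{\mathbf Y}(a,t)$.*

*Proof.* For (ii), take the left endpoint of the interval $[0,t_0)$ or $[t_i,t_{i+1})$ that contains $t$. Parts (i) and (iii) are immediate when $a=0$. For $a>0$, writing $\bar{\mathbf Y}=\bar{\mathbf Y}(a,t)$,

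$$\mathbf X(t)-\mathbf X(a)=\frac{t-a}{t}\big(\bar{\mathbf Y}-\mathbf X(a)\big),\qquad t\big(\mathbf X(t)-\bar{\mathbf Y}\big)=a\big(\mathbf X(a)-\bar{\mathbf Y}\big).$$

The first identity gives (i), since concavity implies $a\,\omega_0(h/t)\le\omega_0(h)$ for $a\le t\le1$. With monotonicity it also gives

$$\mathbf E(\mathbf X(t))\cdot(\mathbf X(a)-\bar{\mathbf Y})\le\mathbf E(\mathbf X(a))\cdot(\mathbf X(a)-\bar{\mathbf Y}).$$

Multiplying by $a$ and applying the second identity on the left gives (iii). $\square$

## 4 Convergence for continuous costs

The next lemma rests on an idea of Robinson (1951): a choice that was best a short time ago is still nearly best. No derivative of the costs is needed for this.

**Lemma 2.** *Suppose that $\mathbf C$ is continuous and monotone and that $\epsilon=G(\mathbf X_n)>0$. There is a constant $\beta$, depending only on $\mathbf A$ and $D$, such that the $(d_0+1)$th iterate of*

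$$f(z)=z+\beta\,\omega(2z/\epsilon+\delta)$$

*satisfies $f^{d_0+1}(0)\ge\epsilon/2$.*

*Proof.* Let $t^*$ maximise $\gamma(t)-\epsilon t/2$ on $[0,1]$. Then $\gamma(t^*)\ge\epsilon/2$, so $t^*>0$, and

$$t^*-a\le\frac2\epsilon\big(\gamma(t^*)-\gamma(a)\big)\qquad(0\le a\le t^*).\tag{5}$$

Write each value of $\mathbf Y$ as a convex combination, with positive coefficients, of vertices of $D$. These vertices use only routes that carry flow in that value of $\mathbf Y$. For each vertex $\mathbf Z$ that occurs during $[0,t^*)$, let $\tau(\mathbf Z)$ be the supremum of the times in that interval at which it occurs.

Put $a_0=t^*$. Given $a_i>0$, let $\mathcal H_i$ be the affine hull of $\{\mathbf{AZ}:\tau(\mathbf Z)\ge a_i\}$. Let $a_{i+1}$ be the largest $\tau(\mathbf Z)$ with $\mathbf{AZ}\notin\mathcal H_i$, or zero if there is none. The set $\mathcal H_0$ is non-empty and the dimensions of the $\mathcal H_i$ strictly increase. Hence $a_p=0$ for some $p\le d_0+1$.

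If $\tau(\mathbf Z)\ge a_i$, then Lemma 1(i) and (ii) give

$$0\le\mathbf P(a_i)\cdot\mathbf Z\le\omega(t^*-a_i+\delta)\sum_k\rho_k.$$

By (1), $\mathbf P(a_i)\cdot\mathbf Z$ is an affine function of $\mathbf{AZ}$ on $D$. Every vertex that occurs during $(a_{i+1},a_i)$ has its link flow in $\mathcal H_i$. That link flow is therefore an affine combination of those of the vertices just considered. Since $D$ has finitely many vertices, the coefficients can be bounded in terms of $\mathbf A$ and $D$. Lemma 1(iii) and $\mathbf P\ge\mathbf 0$ now yield

$$\gamma(a_i)-\gamma(a_{i+1})\le\beta\,\omega(t^*-a_i+\delta).$$

By (5), the non-negative numbers $z_i=\gamma(t^*)-\gamma(a_i)$ satisfy $z_{i+1}\le f(z_i)$. Also $z_0=0$ and $z_p\ge\epsilon/2$. The result follows because $f$ is increasing and $f(z)\ge z$. $\square$

**Theorem 1.** *Suppose that $\mathbf C$ is continuous and monotone. For each $\epsilon>0$ there is $\bar\delta>0$ such that every sequence (2) has $G(\mathbf X_n)<\epsilon$ whenever $\delta_n\le\bar\delta$. In particular, under (3), both $G(\mathbf X_n)$ and the distance from $\mathbf X_n$ to the set of equilibria tend to zero. If $\mathbf C$ is also Lipschitz continuous, then $G(\mathbf X_n)=O\big(\delta_n^{1/(d_0+1)}\big)$.*

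*Proof.* Form $f$ with the given $\epsilon$. Since $f$ decreases as $\epsilon$ increases, Lemma 2 shows that $G(\mathbf X_n)\ge\epsilon$ implies $f^{d_0+1}(0)\ge\epsilon/2$. This is impossible for small $\delta$, because $\omega$ is continuous and $\omega(0)=0$. The assertion about distance follows from the continuity of $G$ and the compactness of $D$.

In the Lipschitz case, take $\epsilon=G(\mathbf X_n)>0$. As $\omega$ is linear and $G$ is bounded, there are constants $\beta_1,\beta_2$ with $f(z)\le\beta_1(z/\epsilon+\delta)$ and

$$\epsilon/2\le f^{d_0+1}(0)\le\beta_2\,\delta\,\epsilon^{-d_0}.\qquad\square$$

Theorem 1 applies to a continuous monotone map on any polytope: take one OD pair with unit demand and let the columns of $\mathbf A$ be the vertices. So Hammond's conjecture holds for all continuous maps, and monotonicity suffices for convergence to the solution set.

Continuity cannot simply be dropped. Take two routes and unit demand, with $C_2=1$, $C_1=0$ for $X_1<1/2$ and $C_1=2$ otherwise. These costs are monotone, but $G\ge1/2$ throughout $D$.

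## 5 The rate of convergence for Lipschitz continuous costs

In this section $\mathbf C$ is monotone and has Lipschitz constant $L$. Put

$$\Lambda=(E_{\max}+2L\operatorname{diam}D)\max_k\rho_k.$$

If $\Lambda=0$ then $G$ vanishes identically, so assume $\Lambda>0$. For $r\in R_k$ define

$$\Gamma=\frac\gamma\Lambda,\qquad Q_r=\frac{\rho_kP_r}{\Lambda},\qquad\theta_r=\frac{Y_r}{\rho_k},\qquad U_r(a,t)=\int_a^t\theta_r.$$

The shares $\theta_r$ lie in $[0,1]$ and sum to one within each OD pair. Lemma 1 gives

$$Q_r\ge0,\qquad|Q_r(t)-Q_r(a)|\le|t-a|,\qquad Q_r(t)\le\delta\ \text{ whenever }\theta_r(t)>0,\tag{6}$$

and, for $a<t$,

$$(t-a)\big(\Gamma(t)-\Gamma(a)\big)+\sum_rU_r(a,t)Q_r(a)\le\sum_rU_r(a,t)Q_r(t).\tag{7}$$

Call $\Gamma(t)-\Gamma(a)$ the *rise* of $[a,t]$. By (6) and (7), it is at most $\kappa(t-a)$. Route $r$ is *used* on $[a,t]$ if $U_r(a,t)>0$.

Lemma 2 discarded the sum on the left of (7), and keeping it is what improves the exponent. Roughly, if one route has just become too costly to use while a second is already costly, then either the second route is also little used or the excess costs remain large. Routes can therefore be accounted for two at a time. The following definition records what must be carried through the induction.

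**Definition 2.** *A stage consists of times $a\le b<c$ in $[0,1]$ and numbers $0<g\le H$ such that the rise of $[b,c]$ is at least $g$ and*

$$\sum_rU_r(a,c)Q_r(t)\ge H(c-a)\qquad\text{for all }t\in[b,c].\tag{8}$$

*Its usage vector $\mathbf u$ and its length ratio $\sigma$ are given by*

$$u_r=1+\frac{U_r(a,c)}g,\qquad\sigma=1+\frac{c-a}g.$$

Observe that $1\le u_r\le\sigma$, and that each OD pair has a route with $u_r\ge\sigma/N$.

**Lemma 3.** *Let $J=[a,a^*]$ have rise $h>0$, and let $s$ be any route. There is a stage $(a,b,c,g,H)$ with $c\le a^*$ such that*

$$g\ge\frac{h}{\beta\big(1+\log(1+|J|/h)\big)},\qquad H\ge\frac{(Q_s(a)-\delta)_+\,U_s(a,c)}{2(c-a)},$$

*where $\beta$ depends only on $N$.*

*Proof.* Put $q=(Q_s(a)-\delta)_+$ and

$$F(t)=(t-a)h/2+q\,U_s(a,t).$$

The function $F$ is continuous and increasing. Let $a_1$ be the last time in $J$ at which $\Gamma=\Gamma(a)+h/2$. By (7),

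$$\sum_rU_r(a,t)Q_r(t)\ge F(t)\qquad(a_1\le t\le a^*).\tag{9}$$

Since $a_1-a\ge h/(2\kappa)$, it follows that $F(a_1)\ge h^2/(4\kappa)$. If $s$ is used on $J$, then $q\le|J|$ by (6). So in every case $F(a^*)\le|J|h/2+|J|^2$.

Therefore $[a_1,a^*]$ can be divided into $p$ consecutive intervals on each of which $F$ at most doubles, with $4p\le\beta(1+\log(1+|J|/h))$. One of them, say $[b,c]$, has rise at least $h/(2p)$. Take

$$g=\frac h{4p},\qquad H=\frac{F(c)}{2(c-a)}.$$

Then $H\ge h/4\ge g$, and (8) follows from (9) because $U_r(a,c)\ge U_r(a,t)$. $\square$

For $\mathbf u\in[1,\infty)^N$, the *list* of $\mathbf u$ consists of its $d$ smallest entries $v_1\le\dots\le v_d$, counted with multiplicity.

**Lemma 4.** *Lists have the following properties.*

*(i) If $\mathbf u'\le\lambda\mathbf u$ entry by entry, then $v'_i\le\lambda v_i$ for each $i$.*

*(ii) Changing $u_r$ to $1$ replaces one entry of the list, equal to $\min\{u_r,v_d\}$, by $1$. If $d\ge2$ and $r\ne s$, changing both $u_r$ and $u_s$ to $1$ replaces two entries, each at least $\min\{u_r,u_s,v_{d-1}\}$, by $1$.*

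*(iii) Let $\mathbf u$ be the usage vector of a stage. Suppose that $j\le d$ given routes all have $u_r>v_{d-j+1}$. Then the total time in $[a,c]$ for which none of them carries flow in $\mathbf Y$ is at most $Nv_{d-j+1}\,g$.*

*Proof.* Part (i) is the monotonicity of order statistics. For (ii), the entry that leaves the list is $u_r$ if $u_r\le v_d$, and $v_d$ otherwise. Applying this twice gives the second assertion.

For (iii), the routes other than those giving $v_1,\dots,v_{d-j+1}$ number $\kappa+j-1$, and they include the $j$ given routes. At the times in question their shares total at most $\kappa-1$. The remaining routes therefore have total share at least one. Each of these has $U_r(a,c)\le v_{d-j+1}g$, so integration gives the result. $\square$

In the next lemma, $x\lesssim y$ means $x\le\beta(1+\log\sigma)^\beta y$, where $\sigma$ is the length ratio of the given stage and $\beta$ depends only on $N$. The product of the entries of a sublist $\mathcal A$ is denoted by $\Pi\mathcal A$, an empty product being $1$.

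**Lemma 5.** *Consider any stage and any prescribed entry of the list of its usage vector. The list can be split into two sublists $\mathcal A$ and $\mathcal B$, with the prescribed entry in $\mathcal A$, so that*

$$H\lesssim\delta\,\Pi\mathcal A,\qquad g\lesssim\delta\,\Pi\mathcal B.\tag{10}$$

*Proof.* Write $T=c-a$ and $U_r=U_r(a,c)$, and let $S$ be the set of routes used on $[a,c]$. The proof is by induction on $|S|$. There are at most $N$ levels of induction, so constants may be enlarged at each level.

Since $g\le H$, (10) bounds $g$ in terms of both products. Conversely, a split that bounds $H$ in terms of both products proves the lemma for every prescribed entry, because the two sublists may be interchanged.

If $H\le4N\delta$, any split will do. This includes the case $|S|=\kappa$: each route of $S$ then carries flow throughout, so $H\le\kappa\delta$ by (6) and (8). Assume from now on that $H>4N\delta$, and put

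$$q_r=\frac{HT}{4NU_r}\ge\frac H{4N}>\delta\qquad(r\in S).$$

Call $r\in S$ *costly* at $t$ if $Q_r(t)\ge4q_r$. By (8), some route is costly at every $t\in[b,c]$.

A route $r$ that is costly at such a time is used somewhere in $[a,c]$. By (6), $[a,c]$ therefore contains an interval of length $3q_r$ on which $r$ is not used. The inequality $3q_r\le T$ gives $H\lesssim u_rg$. If $u_r>v_d$, then Lemma 4(iii) gives $H\lesssim v_dg$. So, for every such route,

$$H\lesssim g\min\{u_r,v_d\}.\tag{11}$$

*Division into pieces.* Work backwards from $b_0=c$. Given $b_i>b$, choose a route $r_i$ that is costly at $b_i$. Let $b_{i+1}$ be the largest $t\in[b,b_i]$ with $Q_{r_i}(t)\le2q_{r_i}$, or $b$ if there is none. Route $r_i$ is not used on the piece $J_i=[b_{i+1},b_i]$.

If $b_{i+1}>b$, then $|J_i|\ge2q_{r_i}$ and $r_{i+1}\ne r_i$. The construction therefore ends with a leftmost piece $J_p$. The rises of the pieces total at least $g$.

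Lemma 3 will be applied to one of the pieces. The resulting stage uses fewer routes than the given one, and its quantities will carry primes. In each case it will satisfy $\sigma'\lesssim\sigma$. The logarithmic factors supplied by the induction hypothesis are then of the permitted form.

*Case 1: the rise of $J_p$ is at least $g/2$.* Let $r=r_p$, and apply Lemma 3 to $J_p$ with any route $s$. This gives

$$g\lesssim g',\qquad\sigma'\lesssim\sigma,\qquad\mathbf u'\lesssim\mathbf u,\qquad u'_r=1.$$

Remove the entry $\min\{u_r,v_d\}$ from the list of $\mathbf u$. By induction and Lemma 4(i) and (ii), the rest splits into two sublists such that $g\lesssim\delta\Pi$ for each of their products $\Pi$.

Return the removed entry to the sublist containing the prescribed entry. If it is itself the prescribed entry, return it to either sublist. Call that sublist $\mathcal A$. Then (11) gives (10).

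*Case 2: the other pieces have total rise at least $g/2$.* Give $J_i$ the type $(r_i,r_{i+1})$ for $i<p$. The pieces of some type $(r,s)$ have total rise at least $g/(2N^2)$. Let there be $M$ of them. Three bounds on $M$ are available.

First, each has length at least $2q_r$, so $M\le T/q_r$. Secondly, all but at most one are immediately preceded by a piece of length at least $2q_s$. Since $T\ge3q_s$, this gives $M\le T/q_s$.

Thirdly, each begins with an interval of length $H/(4N)$ on which neither $r$ nor $s$ is used, because $s$ is costly at its left endpoint. In particular $d\ge2$. If both $u_r$ and $u_s$ exceed $v_{d-1}$, then Lemma 4(iii) gives $MH\le4N^2v_{d-1}g$.

Together these bounds show that

$$MH\lesssim wg,\qquad\text{where }w=\min\{u_r,u_s,v_{d-1}\}.\tag{12}$$

For each piece $J$ of this type, let $U_j(J)$ be the integral of $\theta_j$ over $J$, and set

$$\pi(J)=\frac1M+\frac{|J|}T+\sum_{j\in S}\frac{U_j(J)}{U_j}.$$

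These numbers total at most $N+2$. So one of the pieces has rise

$$h\ge\frac{g\,\pi(J)}{2N^2(N+2)}.$$

Apply Lemma 3 to this piece and the route $s$. Using (12) and the three parts of $\pi(J)$, the new stage satisfies

$$H\lesssim wg',\qquad\sigma'\lesssim\sigma,\qquad\mathbf u'\lesssim\mathbf u,\qquad u'_r=1.\tag{13}$$

At the left endpoint of $J$, $Q_s-\delta\ge3q_s$. Also $T/U_s\ge\sigma/u_s$ and $U'_s/T'\ge(u'_s-1)/\sigma'$. Lemma 3 therefore gives

$$H'\ge\frac{3q_sU'_s}{2T'}\ge\frac{3H}{8N}\cdot\frac{\sigma}{u_s}\cdot\frac{u'_s-1}{\sigma'}.\tag{14}$$

*Case 2a: $u'_s\le2$.* Then $\mathbf u'\lesssim\mathbf u$ remains true when both $u_r$ and $u_s$ are changed to $1$. By induction and Lemma 4, two entries, each at least $w$, can be removed from the list of $\mathbf u$ so that the rest splits into two sublists with $g'\lesssim\delta\Pi$ for each product $\Pi$. Return one removed entry to each sublist. Since $H\lesssim wg'$, both resulting products satisfy $H\lesssim\delta\Pi$.

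*Case 2b: $u'_s>2$.* Now (14) gives $H\lesssim\lambda H'$, where

$$\lambda=\max\Big\{1,\ \frac{u_s\sigma'}{N\sigma u'_s}\Big\}.$$

Let $\mathbf u''$ be $\mathbf u'$ with its $s$th entry multiplied by $\lambda$. By (13), $\mathbf u''\lesssim\mathbf u$ and $u''_r=1$.

If $\lambda>1$, then $u'_s<u''_s\le\sigma'/N$. Each OD pair has a route whose entry in $\mathbf u'$ is at least $\sigma'/N$, and none of these $\kappa$ routes is $s$. Hence $u'_s$ belongs to the list of $\mathbf u'$, and multiplying that entry by $\lambda$ gives the list of $\mathbf u''$. Prescribe this entry in the induction hypothesis. If $\lambda=1$, prescribe any entry.

In either event, the list of $\mathbf u''$ splits into $\mathcal A''$ and $\mathcal B''$ with

$$H\lesssim\delta\,\Pi\mathcal A'',\qquad g'\lesssim\delta\,\Pi\mathcal B''.$$

By Lemma 4(i) and (ii), the same bounds hold for a split of the list of $\mathbf u$ with the entry $\min\{u_r,v_d\}$ removed. That entry is at least $w$. Return it to the second sublist. Since $H\lesssim wg'$, both products again satisfy $H\lesssim\delta\Pi$. $\square$

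The main theorem follows.

**Theorem 2.** *Suppose that $\mathbf C$ is monotone and Lipschitz continuous, and let $m=\lfloor d/2\rfloor+1$. There is a constant $\beta$, depending only on $N$, such that every sequence (2) satisfies*

$$G(\mathbf X_n)\le\beta\Lambda\,\delta_n^{1/m}\big(1+\log(1/\delta_n)\big)^\beta\qquad(n\ge1).$$

*In particular, the step lengths $\alpha_n=1/(n+1)$ give*

$$G(\mathbf X_n)\le\beta\Lambda\,n^{-1/m}(1+\log n)^\beta,$$

*and a fixed step length $\alpha$ gives*

$$\limsup_{n\to\infty}G(\mathbf X_n)\le\beta\Lambda\,\alpha^{1/m}\big(1+\log(1/\alpha)\big)^\beta.$$

*Proof.* The rise of $[0,1]$ is $\epsilon=G(\mathbf X_n)/\Lambda$, and it is at most $\kappa$. If $\epsilon\le\delta$ there is nothing to prove. Otherwise put $\ell=1+\log(1/\delta)$, and let $\beta_1,\beta_2,\dots$ denote constants depending only on $N$.

Lemma 3 supplies a stage with $g\ge\epsilon/(\beta_1\ell)$. For this stage $\sigma\le\beta_2\ell/\epsilon$, and hence $1+\log\sigma\le\beta_3\ell$. Lemma 5 bounds $g$ in terms of both products. One of the two sublists has at most $\lfloor d/2\rfloor=m-1$ entries, each at most $\sigma$. Therefore $g\lesssim\delta\sigma^{m-1}$, which gives $\epsilon^m\le\beta_4\ell^{\beta_4}\delta$. $\square$

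The exponent can be compared with the following known result.

**Theorem 3. (Daskalakis and Pan, 2014)** *Let $m\ge2$. In the zero-sum game whose payoff matrix is the $m\times m$ identity, ties in simultaneous fictitious play can be broken so that the duality gap $\Delta_n$ of the empirical strategies after $n$ rounds satisfies $\limsup_n n^{1/m}\Delta_n>0$.*

**Theorem 4.** *For every $d\ge1$ there is a network with $N-\kappa=d$ and affine monotone costs, and a sequence (2) with $\alpha_n=1/(n+1)$, such that*

$$\limsup_{n\to\infty}\ n^{1/(\lfloor d/2\rfloor+1)}\,G(\mathbf X_n)>0.$$

*Proof.* Suppose first that $d=2m-2$ with $m\ge2$. Take two OD pairs, each with unit demand and $m$ parallel links, and let

$$C_{1,i}=1-X_{2,i},\qquad C_{2,i}=X_{1,i}\qquad(1\le i\le m).$$

Definition 1 holds with equality. The gap is $G=\max_iX_{2,i}-\min_iX_{1,i}$, which is the duality gap in Theorem 3. At uniform initial flows, all routes of each OD pair tie, so any first choice is allowed. Each fictitious play sequence is then a sequence (2), and Theorem 3 applies.

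For $d=2m-1\ge3$, add to the first OD pair a link of constant cost $2$ and initial flow zero. It is never chosen.

For $d=1$, take unit demand and two parallel links with cost equal to flow, and load a single link at each iteration. For odd $n$ the two flows differ by at least $1/n$, so $G(\mathbf X_n)\ge1/(2n)$. $\square$

Thus $1/(\lfloor d/2\rfloor+1)$ is the exact worst-case exponent for MSA with the usual step lengths, taken over Lipschitz continuous monotone costs and all ways of breaking ties. When routes greatly outnumber links, the exponent $1/(d_0+1)$ of Theorem 1 may be the larger of the two guarantees.

## 6 Pairwise swapping and the dynamic vertical queueing model

In this section $t$ denotes within-day time. A feasible flow is a measurable $\mathbf X(t)\ge\mathbf 0$ on $[0,1]$ with $\sum_{r\in R_k}X_r(t)=\rho_k(t)$, where the demand rates are bounded. Costs are also functions of $t$, and (4) is applied at each $t$. Inner products and norms are those of $L^2$. The steady state model is recovered by omitting the integrals.

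Write $w_{rs}=C_r(\mathbf X)-C_s(\mathbf X)$, and let $\sum_{r,s}$ run over ordered pairs of routes of the same OD pair. The Lyapunov function of Smith (1984) and Mounce (2006) is

$$V(\mathbf X)=\int_0^1\sum_{r,s}X_r\,(w_{rs})_+^2\,dt.$$

By the Cauchy–Schwarz inequality, $\|\phi(\mathbf X)\|^2$ and $G(\mathbf X)^2$ are bounded by constant multiples of $V(\mathbf X)$. The next proof is a finite difference version of Smith's calculation.

**Theorem 5.** *Suppose that $\mathbf C$ is monotone and Lipschitz continuous, that costs lie in $[0,C_{\max}]$, and that $0<\alpha_n\le1/(NC_{\max})$. If (3) holds, then the sequence (4) satisfies $V(\mathbf X_n)\to0$ and $G(\mathbf X_n)\to0$. If $\alpha_n=\alpha_0/\sqrt{n+1}$, then $V(\mathbf X_n)=O(1/n)$ and $G(\mathbf X_n)=O(n^{-1/2})$.*

*Proof.* The bound on the step lengths preserves feasibility. Let $\phi=\phi(\mathbf X)$ and $\mathbf X'=\mathbf X+\alpha\phi$, and use primes for quantities at $\mathbf X'$. Then $\|\mathbf C'-\mathbf C\|=O(\alpha\|\phi\|)$, and monotonicity gives $\phi\cdot(\mathbf C'-\mathbf C)\ge0$. Since $(x+y)_+^2\le x_+^2+2x_+y+y^2$,

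$$\int\sum_{r,s}X_r(w'_{rs})_+^2\le V-2\phi\cdot(\mathbf C'-\mathbf C)+O(\alpha^2\|\phi\|^2)\le V+O(\alpha^2V).$$

Put $h_r=\sum_s(w_{rs})_+^2$. If $w_{rs}>0$, then $h_r-h_s\ge w_{rs}^2$. As costs are bounded,

$$\alpha\int\sum_r\phi_rh'_r=\alpha\int\sum_{r,s}X_r(w_{rs})_+(h_s-h_r)+O(\alpha^2V)\le-\alpha\int\sum_{r,s}X_r(w_{rs})_+^3+O(\alpha^2V).$$

The two left hand sides add up to $V(\mathbf X')$. By Hölder's inequality there are therefore positive constants $\beta_1,\beta_2$ such that $V_n=V(\mathbf X_n)$ satisfies

$$V_{n+1}\le V_n-\beta_1\alpha_nV_n^{3/2}+\beta_2\alpha_n^2V_n.\tag{15}$$

Assume (3) and fix $\epsilon>0$. For all large $n$, $V_n\ge\epsilon$ implies $V_{n+1}\le V_n-\beta_1\alpha_n\epsilon^{3/2}/2$, while $V_n<\epsilon$ implies $V_{n+1}<2\epsilon$. Hence $V_n$ eventually remains below $2\epsilon$.

For $\alpha_n=\alpha_0/\sqrt{n+1}$, put $z_n=(n+1)V_n$. By (15),

$$z_{n+1}\le z_n\Big(1+\frac1{n+1}\Big)\Big(1+\frac{\beta_2\alpha_0^2-\beta_1\alpha_0\sqrt{z_n}}{n+1}\Big).$$

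If $\beta_1\alpha_0\sqrt{z_n}\ge1+\beta_2\alpha_0^2$, then $z_{n+1}\le z_n$. Otherwise $z_{n+1}\le2(1+\beta_2\alpha_0^2)z_n$. So $z_n$ is bounded. $\square$

Theorem 5 contains the steady state result of Mounce and Carey (2015) for decreasing step lengths, since a continuously differentiable map on $D$ is Lipschitz continuous. They showed that the cost derivative is discontinuous in the vertical queueing model, and left convergence there undecided. Theorem 5 does not involve that derivative. The monotonicity used below is known (Smith and Ghali, 1990; Mounce, 2006), and its proof is included for completeness.

**Theorem 6.** *In the dynamic vertical queueing model, suppose that bottlenecks have constant positive capacities and initially empty queues, that free flow times are constant, and that each route meets at most one bottleneck. Then the route costs are bounded, Lipschitz continuous and monotone, so Theorem 5 applies.*

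*Proof.* A route that meets no bottleneck has constant cost. Suppose that route $r$ reaches a bottleneck of capacity $\mu$ after free flow time $\tau_r$. Extend route flows by zero outside $[0,1]$. The inflow to the bottleneck is $x(t)=\sum_rX_r(t-\tau_r)$, summed over the routes that meet it, and the queue is

$$q(t)=\sup_{0\le a\le t}\int_a^t(x-\mu).$$

The cost of route $r$ is a constant plus $q(t+\tau_r)/\mu$, and so is bounded. For two feasible flows, $\sup|q-\tilde q|\le\int|x-\tilde x|$, which gives Lipschitz continuity.

Almost everywhere, the outflow $o=x-dq/dt$ is at most $\mu$, and it equals $\mu$ where $q>0$. Hence $(q-\tilde q)(o-\tilde o)\ge0$. If inflow has ended by time $T$, then

$$\int_0^T(q-\tilde q)(x-\tilde x)=\tfrac12\big(q(T)-\tilde q(T)\big)^2+\int_0^T(q-\tilde q)(o-\tilde o)\ge0.$$

Dividing by $\mu$ and summing over the bottlenecks gives monotonicity. $\square$

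## 7 Conclusion

In the steady state model, MSA with the all-or-nothing direction was shown to converge to the set of equilibria for all continuous monotone costs, provided that the step lengths tend to zero with divergent sum. For Lipschitz continuous monotone costs, the gap was bounded in terms of the largest weight in the current average. With the usual step lengths and unrestricted ties, the worst-case exponent is exactly $1/(\lfloor d/2\rfloor+1)$. Pairwise swapping was shown to drive the gap to zero for Lipschitz continuous monotone costs, including those of the vertical queueing model with constant capacities and at most one bottleneck per route.

Whether the logarithmic factor in Theorem 2 can be removed is not settled here, and optimality of the exponent is asserted only for the usual step lengths. Dynamic networks with several bottlenecks on a route, where monotonicity can fail (Mounce and Smith, 2007), lie outside these results.
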